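\documentclass{scrartcl}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\def\bbR{\mathbb{R}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\rank}{rank}

\title{Deep semi-orthogonal linear networks have an exact effective depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ablin showed that Riemannian gradient descent moves a product of square orthogonal matrices exactly as it would move a single matrix.
We treat layers of arbitrary widths, with orthonormal rows or columns, each with its own step size and Stiefel metric.
We give an explicit integer $D$ such that training is exactly equivalent to training a network with $D$ layers.
This is optimal: if all widths are at least two, then for almost every initialization, no such network with fewer layers reproduces even the first step.
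Square networks have $D=1$, and so do widening networks whose Euclidean step size doubles from one layer to the next.
We also list all the networks for which the initial product determines the trajectory of the product.
\end{abstract}

\section{Introduction}
When does an extra layer change what gradient descent learns?
For linear networks the question is precise: one follows the product of the weights during training, and asks whether fewer layers could have produced the same trajectory.

For unconstrained layers and balanced initializations, gradient flow induces a closed equation on the product, which depends on the depth~\cite{arora,bah}.
Recent works study when such an equation exists, in continuous time and allowing it to depend on the initial weights~\cite{achour,marcotte,tao}.

The closest result to ours is due to Ablin~\cite{ablin}: when all layers are square and orthogonal, the product follows the Riemannian gradient descent of a one-layer network.
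As soon as the width varies, the layers can only be \emph{semi-orthogonal}, that is, have orthonormal rows or columns~\cite{huang}.
Local convergence rates are known for such networks when one layer is left unconstrained~\cite{qin}, but we know of no exact equivalence for them.

We extend Ablin's theorem to all widths and layerwise step sizes, and prove a converse.
Every network is equivalent to one whose number of layers is an explicit \emph{effective depth} (Theorem~\ref{th:reduction}).
If no width equals one, this number cannot be lowered (Theorem~\ref{th:minimal}).
Finally, we determine exactly when the factorization of the initial product has no influence on training (Theorem~\ref{th:closed}).

\section{Background on the Stiefel manifold}
An $m\times n$ matrix $W$ is \emph{tall} if $m>n$ and \emph{wide} if $m<n$.
It is semi-orthogonal if $W^\top W=I_n$ or $WW^\top=I_m$.
An example is the matrix with ones on its main diagonal and zeros elsewhere, which we denote by $J$ whatever its size.
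The canonical basis vectors are $e_1,e_2,\dots$

Tall semi-orthogonal matrices of a given size form the Stiefel manifold.
Its tangent vectors at $W$ are the matrices $X=W\Omega+Z$ with $\Omega$ skew-symmetric and $W^\top Z=0$.
We use the metrics of H\"uper, Markina and Silva Leite~\cite{huper},
$$
\|X\|_\beta^2=\beta\|\Omega\|_F^2+\|Z\|_F^2,\qquad \beta>0,
$$
which include the Euclidean ($\beta=1$) and canonical ($\beta=\frac12$) metrics of~\cite{edelman}.
Their exponential map is known~\cite{huper,zimmermann} (see \cite[Theorem 2.1]{mataigne} for this parametrization):
\begin{equation}\label{eq:exp}
\mathrm{Exp}_W(X)=\exp\big(2\beta W\Omega W^\top+ZW^\top-WZ^\top\big)\,W\exp\big((1-2\beta)\Omega\big).
\end{equation}

Write $\Skew(M)=\frac12(M-M^\top)$.
If a function has Euclidean gradient $H$ at $W$, its Riemannian gradient has components $\Omega=\beta^{-1}\Skew(W^\top H)$ and $Z=(I-WW^\top)H$.
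They satisfy $2\beta W\Omega W^\top+ZW^\top-WZ^\top=2\Skew(HW^\top)$.
Hence a step of Riemannian gradient descent of size $\eta>0$, with the retraction~\eqref{eq:exp}, is
\begin{equation}\label{eq:rgd}
W\leftarrow \exp\big(-a\Skew(HW^\top)\big)\,W\exp\big(-b\Skew(W^\top H)\big),
\end{equation}
where $a=2\eta$ and $b=\eta/\beta-2\eta$.

A wide matrix is trained through its transpose, which gives~\eqref{eq:rgd} with the values of $a$ and $b$ exchanged.
For a square matrix we have
\begin{equation}\label{eq:square}
\Skew(HW^\top)W=W\Skew(W^\top H),
\end{equation}
so that~\eqref{eq:rgd} is the usual descent on the orthogonal group, with step $\eta=a+b$.
In summary, as the step size and the metric vary, we obtain exactly the updates~\eqref{eq:rgd} in which the pair $(a,b)$ is \emph{admissible}:
$$
a+b>0,\qquad a>0\ \text{ if $W$ is tall},\qquad b>0\ \text{ if $W$ is wide}.
$$

``Almost every'' refers to independent uniform laws on the layers, the uniform law being the only one invariant under left and right orthogonal multiplications.
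Stiefel manifolds are connected and analytic.
Therefore a polynomial in non-square layers that is nonzero at one point is nonzero almost everywhere.

\section{Deep semi-orthogonal matrix factorization}
A \emph{network} is given by widths $n_0,\dots,n_L\geq1$ and admissible pairs $(a_i,b_i)$, $1\leq i\leq L$.
Its weights are semi-orthogonal matrices $W_i\in\bbR^{n_i\times n_{i-1}}$, with product $\Pi=W_L\cdots W_1$.
Given a $C^2$ loss $\ell$, we minimize $\ell(\Pi)$ by applying~\eqref{eq:rgd} to all layers at once.
We write $G=\nabla\ell(\Pi)$.

\paragraph{Derivatives}
For $0\leq i\leq L$, let
$$
A_i=W_L\cdots W_{i+1},\qquad B_i=W_i\cdots W_1,\qquad S_i=\Skew(A_i^\top GB_i^\top),
$$
where empty products are identities.
The Euclidean gradient with respect to $W_i$ is $H_i=A_i^\top GB_{i-1}^\top$.
It follows that $\Skew(H_iW_i^\top)=S_i$ and $\Skew(W_i^\top H_i)=S_{i-1}$.

\paragraph{Optimization}
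One step thus replaces $W_i$ with
\begin{equation}\label{eq:layer}
W_i'=e^{-a_iS_i}\,W_i\,e^{-b_iS_{i-1}}.
\end{equation}
The two exponentials that meet between consecutive layers have the same generator.
Setting $c_i=a_i+b_{i+1}$, with $a_0=b_{L+1}=0$, we get the new product
\begin{equation}\label{eq:product}
\Pi'=e^{-c_LS_L}\,W_L\,e^{-c_{L-1}S_{L-1}}\,W_{L-1}\cdots e^{-c_1S_1}\,W_1\,e^{-c_0S_0}.
\end{equation}

\paragraph{Merging layers}
Fix $0<i<L$ and let $V=W_{i+1}W_i$.
If $W_j$ is square, then $e^{sS_j}W_j=W_je^{sS_{j-1}}$ for all $s$ by~\eqref{eq:square}; this is the mechanism used in~\cite{ablin}.
Consequently $W_{i+1}'W_i'=e^{-aS_{i+1}}Ve^{-bS_{i-1}}$ in each of the following cases:
\begin{enumerate}
\item $W_i$ is square, and $(a,b)=(a_{i+1},\,b_i+c_i)$;
\item $W_{i+1}$ is square, and $(a,b)=(a_{i+1}+c_i,\,b_i)$;
\item both layers are tall or both are wide, $c_i=0$, and $(a,b)=(a_{i+1},\,b_i)$.
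\end{enumerate}
In all three cases $V$ is semi-orthogonal, and $a+b=(a_i+b_i)+(a_{i+1}+b_{i+1})>0$.
If $V$ is tall, then $a=a_{i+1}>0$ in cases 1 and 3, and $a>a_i>0$ in case 2.
Symmetrically, $b>0$ if $V$ is wide.
So $(a,b)$ is admissible.

The matrices $S_j$ with $j\neq i$ depend on the two layers only through $V$.
We may therefore replace these layers with the single layer $V$, trained with the pair $(a,b)$, and this replacement commutes with every training step.
It deletes the index $i$.
The coefficient $c_i$ is added to $c_{i-1}$ in case 1 and to $c_{i+1}$ in case 2, and no other coefficient changes.

\paragraph{Effective depth}
Call \emph{stage} a maximal interval of $\{0,\dots,L\}$ on which the width is constant, and call \emph{rate} of a stage the sum of its $c_i$.
A stage that contains neither $0$ nor $L$ is a \emph{peak} if its width exceeds those of both adjacent stages, a \emph{valley} if it is below both, and a \emph{terrace} otherwise.
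A terrace is \emph{active} if its rate is nonzero.
The effective depth is
\begin{equation}\label{eq:depth}
\boxed{D=1+\#\{\text{peaks}\}+\#\{\text{valleys}\}+\#\{\text{active terraces}\}}
\end{equation}
Apply merges 1 and 2 as long as possible.
They preserve the stages and their rates, and they stop when one layer is left or when each stage is a single index.
Then remove the inactive terraces with merge 3, which preserves the type and rate of the other stages.
The resulting \emph{reduced network} has $D$ layers, and we have proved the following.

\begin{theorem}\label{th:reduction}
For every network, loss and initialization, the product has exactly the same iterates as the product of the reduced network, which has $D$ layers and is initialized by multiplying the merged weights.
\end{theorem}

With square layers and steps $\eta/L$, we get $D=1$ and recover the theorem of~\cite{ablin}.
For a new example, take $n_0<\dots<n_L$, the Euclidean metric, and steps $\eta_i=2^{i-L}\eta$.
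Then $c_i=2\eta_i-\eta_{i+1}=0$ for $0<i<L$, so $D=1$ and
$$
\Pi'=\exp\big(-2\eta\Skew(G\Pi^\top)\big)\,\Pi\,\exp\big(2^{1-L}\eta\Skew(\Pi^\top G)\big).
$$
Thus \textbf{a widening network with doubling step sizes trains exactly like one layer}, with step $\eta$ and metric $\beta=1/(2-2^{1-L})$.
Depth only moves this metric from the Euclidean one towards the canonical one.
In contrast, if all non-square layers share the same $\eta$ and $\beta$, every terrace has rate at least $\eta/\beta$.
Then $D$ is the number of non-square layers, provided there is one.

\paragraph{Continuous setting}
Multiplying all the pairs $(a_i,b_i)$ by $\varepsilon$ and differentiating~\eqref{eq:layer} at $\varepsilon=0$ gives the Riemannian gradient flow
\begin{equation}\label{eq:flow}
\dot W_i=-a_iS_iW_i-b_iW_iS_{i-1},\qquad \dot\Pi=-\sum_{i=0}^Lc_iA_iS_iB_i.
\end{equation}
The merging identities hold for each $\varepsilon$, so they can be differentiated too.
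Hence Theorem~\ref{th:reduction} also holds for the flow.

\paragraph{Reduced networks}
We record four facts for later use.
First, merging preserves the smallest width.
Second, the map from weights to reduced weights is onto and sends the uniform law to the uniform law, because the range and the law of $W_{i+1}W_i$ are invariant under left and right orthogonal multiplications.
Third, a reduced network with at least two layers has no square layer, and $c_k=a_k+b_{k+1}>0$ at each peak $k$.
Fourth, transposing the layers and reversing their order gives a network with product $\Pi^\top$, in which tall and wide layers are exchanged.
We call this operation \emph{transposition}.

\section{Minimality of the effective depth}
We now show that no network with fewer than $D$ layers can replace the given one.
The idea is that the product after one step oscillates as the gradient is rescaled, and that its frequencies reveal the hidden layers.

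\paragraph{Rank-one gradients}
For $u\in\bbR^{n_L}$ and $v\in\bbR^{n_0}$, let $x_i=B_iv$ and $y_i=A_i^\top u$, so that $y_i^\top x_i=u^\top\Pi v$.
Define the non-negative polynomials
$$
P_i(u)=\|y_i\|^2,\qquad Q_i(v)=\|x_i\|^2,\qquad f_i(u,v)=P_i(u)Q_i(v)-(u^\top\Pi v)^2.
$$
By semi-orthogonality,
\begin{equation}\label{eq:stairs}
P_i=P_{i-1}\ \text{ unless $W_i$ is tall},\qquad Q_i=Q_{i-1}\ \text{ unless $W_i$ is wide}.
\end{equation}
For the loss $\ell(X)=-2t\,u^\top Xv$ we have $S_i=-tK_i$, where $K_i=y_ix_i^\top-x_iy_i^\top$.
This skew-symmetric matrix has rank at most two and $\|K_i\|_F^2=2f_i$, so its eigenvalues lie in $\{0,\pm\ii\sqrt{f_i}\}$.
Moreover $y_i^\top K_ix_i=f_i$.
Equation~\eqref{eq:product} gives
\begin{equation}\label{eq:phi}
\varphi(t):=u^\top\Pi'v=u^\top e^{tc_LK_L}W_L\cdots W_1e^{tc_0K_0}v,\qquad \frac{d\varphi}{dt}(0)=\sum_{i=0}^L c_if_i.
\end{equation}

\paragraph{Generic weights}
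Until Theorem~\ref{th:minimal}, the network is reduced, $L=D\geq2$, and all widths are at least two.
Almost all weights satisfy the following conditions.
\begin{itemize}
\item[(G1)] $\rank\Pi\geq2$.
\item[(G2)] For $i<j$, the forms $P_i,P_j$ are linearly independent if one of $W_{i+1},\dots,W_j$ is tall, and $Q_i,Q_j$ are linearly independent if one of them is wide.
\item[(G3)] If $0<k<L$ and $n_k\geq3$, the block matrix $[A_k^\top\ \ B_k]$ has rank at least $3$.
\end{itemize}
Each instance asks that some minor be nonzero, so one example for each is enough.
For (G1), take all layers equal to $J$.
For (G2), change only the tall layer in question, giving it first column $e_1$ and a zero second row.
Then $P_i(e_1)=P_j(e_1)=P_j(e_2)=1$ and $P_i(e_2)=0$.
The claim on $Q_i,Q_j$ follows by transposition.
For (G3), start again from $J$ everywhere and swap the second and third rows of $W_k$.
Then $A_k^\top e_1=e_1$, $A_k^\top e_2=e_2$ and $B_ke_2=e_3$.

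Fix weights satisfying (G1)--(G3).
Consider any second network with the same input and output widths, and with any weights; we mark its quantities with a hat.
Assume that
\begin{equation}\label{eq:match}
\text{for all $u,v$, we have $\varphi(t)=\hat\varphi(t)$ for $t$ near $0$.}
\end{equation}
In particular $\Pi=\hat\Pi$.
Let $k$ be a peak or a terrace of the first network, so that $c_k\neq0$ and $n_k\geq3$.
We will show that $P_k$ and $Q_k$ appear in the second network.

\paragraph{Square factors}
We first check that $f_k$ is square-free in $\bbR[u,v]$.
Let $\mathcal V$ be the range of $A_k^\top$; by (G1), $\dim\mathcal V\geq2$.
If $x_k\neq0$, then $f_k/\|x_k\|^2$ is the squared distance from $A_k^\top u$ to the line $\bbR x_k$.
So the quadratic form $f_k(\cdot,v)$ has rank $\dim\mathcal V-1$ if $x_k\in\mathcal V$, and rank $\dim\mathcal V$ otherwise.
In particular $f_k\neq0$.

Suppose that $f_k=g^2h$ with $g$ non-constant.
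By symmetry, we may assume that $g$ depends on $u$.
As $f_k$ is homogeneous of degree two in $u$, the factor $g$ is linear in $u$ and $h$ does not depend on $u$.
Then $f_k(\cdot,v)$ has rank at most one for every $v$.
This forces $\mathcal V$ to have dimension two and to contain the range of $B_k$, which contradicts (G3).

\paragraph{Square roots}
Let $g_1,\dots,g_N$ be nonzero, non-negative quartic forms in $(u,v)$, none of them proportional to $f_k$.
We claim that for any real numbers $\lambda_j$, the equality
\begin{equation}\label{eq:roots}
\sqrt{f_k}=\sum_j\lambda_j\sqrt{g_j}
\end{equation}
holds only on a null set.
This is an instance of the classical independence of radicals, which goes back to Besicovitch~\cite{besicovitch} for integers, and we recall the standard trace argument.

If~\eqref{eq:roots} holds on a set of positive measure, then by analyticity it holds on a ball where all these polynomials are positive.
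Inside the fraction field of analytic functions on this ball, the square roots generate a finite extension $\mathbb E$ of $\mathbb F=\bbR(u,v)$.
No product $f_kg_j$ is a square in $\mathbb F$, since otherwise the square-free polynomial $f_k$ would divide $g_j$, which has the same degree.
So $\sqrt{f_kg_j}$ has minimal polynomial $T^2-f_kg_j$, and its trace from $\mathbb E$ to $\mathbb F$ is zero.
Multiplying~\eqref{eq:roots} by $\sqrt{f_k}$ and taking traces yields $[\mathbb E:\mathbb F]f_k=0$, a contradiction.

\paragraph{Frequencies}
Suppose that no nonzero multiple of $f_k$ occurs among the $f_i$, $i\neq k$, and the $\hat f_j$.
Given $(u,v)$, let $\Gamma\subset\bbR$ be the rational span of the numbers $c_i\sqrt{f_i}$, $i\neq k$, and $\hat c_j\hat f_j^{1/2}$.
There are countably many rational combinations, so by the previous paragraph we can choose $(u,v)$ such that $\omega=c_k\sqrt{f_k}$ is not in $\Gamma$.
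In particular $f_k(u,v)>0$.

Let $R$ be the spectral projector of $K_k$ for the eigenvalue $\ii\sqrt{f_k}$.
Then
$$
K_k=\ii\sqrt{f_k}\,(R-\bar R),\qquad e^{tc_kK_k}=(I-R-\bar R)+e^{\ii\omega t}R+e^{-\ii\omega t}\bar R.
$$
Since $y_k^\top K_kx_k=f_k\neq0$, we have $y_k^\top Rx_k\neq0$.
Inserting this expansion in~\eqref{eq:phi} gives
$$
\varphi(t)-\hat\varphi(t)=\psi_0(t)+e^{\ii\omega t}\psi_+(t)+e^{-\ii\omega t}\psi_-(t),\qquad \psi_+(0)=y_k^\top Rx_k,
$$
where $\psi_0$ and $\psi_\pm$ are finite linear combinations of functions $e^{\ii\gamma t}$ with $\gamma\in\Gamma$.
The sets $\Gamma$, $\Gamma+\omega$ and $\Gamma-\omega$ are disjoint, and exponentials with distinct frequencies are linearly independent on any interval.
So~\eqref{eq:match} forces $\psi_+=0$, which is absurd.
Hence a nonzero multiple of $f_k$ does occur among the $f_i$, $i\neq k$, and the $\hat f_j$.

\paragraph{Counting layers}
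If $\hat f_j=\lambda f_k$, then
$$
\hat P_j(u)\hat Q_j(v)-\lambda P_k(u)Q_k(v)=(1-\lambda)(u^\top\Pi v)^2.
$$
As $v$ varies, the left side stays in the span of two quadratic forms in $u$.
By (G1), the forms $u\mapsto(u^\top\Pi v)^2$ span a space of dimension at least three.
Thus $\lambda=1$ and $\hat P_j\hat Q_j=P_kQ_k\neq0$, so $\hat P_j$ and $\hat Q_j$ are nonzero multiples of $P_k$ and $Q_k$.
The same argument applies to a relation $f_i=\lambda f_k$ with $i\neq k$, and there its conclusion contradicts (G2), as no layer is square.
Therefore, up to nonzero factors, $P_k$ is one of the $\hat P_j$ and $Q_k$ is one of the $\hat Q_j$.

This conclusion extends to all indices.
It holds for $0$ and $L$, where the forms depend only on $\Pi=\hat\Pi$.
At a valley $i$, equation~\eqref{eq:stairs} gives $P_i=P_{i-1}$ and $Q_i=Q_{i+1}$, and the indices $i\pm1$ are not valleys.

If the first network has $d$ tall layers, then by (G2) the $P_i$ include $d+1$ pairwise non-proportional forms.
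The same is then true of the $\hat P_j$, so by~\eqref{eq:stairs} the second network has at least $d$ tall layers.
Likewise, it has at least as many wide layers as the first.
Hence $\hat L\geq D$.
Since reduction preserves the trajectories and the uniform law, and since the case $D=1$ is trivial, we obtain the converse of Theorem~\ref{th:reduction}.

\begin{theorem}\label{th:minimal}
Consider a network whose widths are all at least two.
For almost every initialization, $D$ is the smallest number of layers of an initialized network whose product has the same iterates for all losses.
More precisely, no network with fewer than $D$ layers, whatever its hidden widths, admissible pairs and initial weights, has the same product after one step for all the losses $X\mapsto u^\top Xv$ with $u,v$ near $0$.
\end{theorem}

\section{Dependence on the initial product only}
In a square network, the way the initial product is factorized has no effect on training~\cite{ablin}.
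Say that a network is \emph{closed} on a set $\mathcal U$ of weights if, for every loss, two initializations in $\mathcal U$ with equal products keep equal products throughout training.
Training may mean either the descent or the flow.

Let $r=\min_in_i$.
We will show that the following conditions characterize closedness on all weights and on a set of full measure, respectively.
\begin{itemize}
\item[(A)] No terrace is active, and $\#\{\text{peaks}\}+\#\{\text{valleys}\}\leq1$.
\item[(B)] No terrace is active, there is at most one peak, and every valley has width $r$.
\end{itemize}
Closedness passes to images and preimages under the reduction map.
So does having full measure, after replacing a set by a $\sigma$-compact subset of full measure.
We may thus assume that the network is reduced, with $L\geq2$.
If it has no terrace, the indices $1,\dots,L-1$ alternate between peaks and valleys.
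If in addition it has at most one peak, then $L\leq4$ and a valley can only be at $1$ or $L-1$.

\paragraph{Changes of basis}
Let $O_0,\dots,O_L$ be orthogonal matrices, with $O_0=I$ and $O_L=I$.
The map $W_i\mapsto O_iW_iO_{i-1}^\top$ preserves $\Pi$ and sends $S_i$ to $O_iS_iO_i^\top$, so it commutes with training.
To prove closedness, it is enough to show that $\Pi$ determines the weights up to such a change of basis.

If $L=2$ and the index $1$ is a peak, the columns of $[W_1\ \ W_2^\top]$ have Gram matrix
$\left(\begin{smallmatrix}I&\Pi^\top\\ \Pi&I\end{smallmatrix}\right)$.
This determines them up to a common orthogonal transformation, as required.

Now assume (B), and let $\mathcal U=\{\rank\Pi=r\}$.
This set has full measure, as the choice $W_i=J$ shows.
If $L-1$ is a valley, the $r$ columns of $W_L$ form an orthonormal basis of the range of $\Pi$.
So $\Pi$ determines $W_L$ and $B_{L-1}=W_L^\top\Pi$ up to a change of basis, and we can discard $W_L$.
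If a valley remains at index $1$, we discard $W_1$ in the same way.
We are left with one layer, or with two layers around a peak, so the network is closed on $\mathcal U$.
When $L=2$ and the index $1$ is a valley, $\mathcal U$ contains all weights.
This proves that (A) and (B) are sufficient.

\paragraph{A necessary condition}
Fix $u,v$ and consider the function of the weights
$$
\tau=\sum_{i=0}^Lc_i\|x_i\|^2\|y_i\|^2=\sum_{i=0}^Lc_if_i+(u^\top\Pi v)^2\sum_{i=0}^Lc_i.
$$
If the network is closed on $\mathcal U$, then $\tau$ is a function of $\Pi$ on $\mathcal U$.
For the descent this follows from~\eqref{eq:phi}.
For the flow it follows from~\eqref{eq:flow} with $G=-2uv^\top$, which gives $u^\top\dot\Pi v=\sum_ic_if_i$.

If moreover $\mathcal U$ has full measure, then \emph{every smooth vector field on an open set of weights that preserves $\Pi$ also preserves $\tau$}.
Indeed, its local flow $\Phi_s$ consists of diffeomorphisms, so almost every point lies in $\mathcal U$ together with its image.
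Thus $\tau\circ\Phi_s=\tau$ almost everywhere, and everywhere by continuity.
Criteria of this kind are used for unconstrained networks in~\cite{marcotte,tao}.

We contradict this property in each of the three ways in which (B) can fail.
Below, dots denote the components of a vector field, and the components that are not written are zero.
The matrix $Z$ is constant, and $E_i=I-W_iW_i^\top$.
Test points are obtained from $W_1=J,\dots,W_L=J$ by making only the stated changes.

\paragraph{An active terrace}
Let $k$ be an active terrace.
Up to transposition, $W_k$ and $W_{k+1}$ are tall.
The field $\dot W_{k+1}=E_{k+1}ZE_k$ is tangent and preserves $W_{k+1}W_k$.
It therefore preserves $\Pi$, every $x_i$, and every $y_i$ except $y_k=W_{k+1}^\top y_{k+1}$.
This gives
$$
\dot\tau=2c_k\|x_k\|^2\,(E_{k+1}y_{k+1})^\top Z\,(E_ky_k).
$$
Take $u=e_1$ and $v=e_1$, so that $y_{k+1}=e_1$ and $\|x_k\|=1$.
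Choose $W_{k+1}$ whose range neither contains $e_1$ nor is orthogonal to it, and then $W_k$ whose range does not contain $y_k$.
Both vectors in parentheses are nonzero, so $\dot\tau\neq0$ for a suitable $Z$.

\paragraph{Two peaks}
Assume that there is no terrace and that $k-1$ and $k+1$ are peaks.
Let $M=W_{k+1}W_k$ and $Y=E_{k-1}Z(I-W_{k+2}^\top W_{k+2})$, and consider
$$
\dot W_{k-1}=YMW_{k-1},\qquad \dot W_{k+2}=-W_{k+2}MY.
$$
This field is tangent, since $W_{k-1}^\top Y=0$ and $YW_{k+2}^\top=0$.
It preserves $W_{k+2}MW_{k-1}$, hence $\Pi$.

Define a curve of weights by setting the first column of $W_{k-1}$ to $e_{n_{k-1}}$, and the first row of $W_{k+2}$ to $z(s)^\top$, where $z(s)=\cos(s)e_1+\sin(s)e_{n_{k+1}}$.
Take $u=e_1$ and $v=e_1$.
Then $x_i=0$ for $i\geq k$ and $y_i=0$ for $i\leq k-2$, while $\|x_{k-1}\|=1$ and $y_{k-1}=\cos(s)e_1$.
So $\tau=c_{k-1}\cos^2s$ along the curve.
At $s=\pi/4$, with $Z=e_1z'(\pi/4)^\top$, we find $Y=Z$, $\dot W_{k-1}=0$ and $\dot W_{k+2}=-Z/\sqrt2$.
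The field is thus a nonzero multiple of the velocity of the curve, and $\dot\tau\neq0$ because $c_{k-1}>0$.

\paragraph{A valley above the smallest width}
Assume that there is no terrace, at most one peak, and a valley of width $m>r$.
Then there is exactly one peak.
Up to transposition, the valley is $L-1$, the peak is $L-2$, and $n_{L-3}=r$.
On the open set where $\rank B_{L-1}=r$, the orthogonal projector $N$ onto $\ker B_{L-1}^\top$ is smooth, and the tangent field $\dot W_L=E_LZN$ preserves $\Pi$.

As $c_{L-2}>0$, we can pick $\theta$ with $\cos\theta\neq0$ and $c_{L-2}+c_{L-1}\cos^2\theta\neq0$.
Set the first column of $W_{L-2}$ to $\cos(\theta)e_1+\sin(\theta)e_{n_{L-2}}$, and the last column of $W_L$ to $z(s)=\cos(s)e_m+\sin(s)e_{n_L}$.
The range of $B_{L-1}$ is spanned by $e_1,\dots,e_r$.
So for $Z=z'(\pi/4)e_m^\top$, the field equals the velocity of this curve at $s=\pi/4$.
With $u=e_{n_L}$ and $v=e_1$, the vectors $y_{L-1}$ and $y_{L-2}$ are both of the form $\sin(s)e_m$, and $y_{L-3}=0$.
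Hence
$$
\tau=c_L\cos^2\theta+(c_{L-2}+c_{L-1}\cos^2\theta)\sin^2s,
$$
and $\dot\tau\neq0$.
This completes the proof that (B) is necessary.

\paragraph{A peak next to a valley}
Finally, assume that (B) holds and (A) does not.
Up to transposition, $L-2$ is a peak and $L-1$ is a valley.
Set the first column of $W_{L-2}$ to $e_{n_{L-2}}$, and the first column of $W_L$ to $\cos(s)e_1+\sin(s)e_{n_L}$.
The first row of $B_{L-1}$ is zero, so $\Pi$ does not depend on $s$.
For $u=e_{n_L}$ and $v=e_1$ we have $x_{L-1}=0$, $y_{L-3}=0$ and $\tau=c_{L-2}\sin^2s$, which does depend on $s$.
The network is therefore not closed on all weights, and the classification is complete.

\begin{theorem}\label{th:closed}
For arbitrary widths, and for the descent as well as the flow, a network is closed on the set of all weights if and only if \textup{(A)} holds.
It is closed on some set of full measure if and only if \textup{(B)} holds.
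\end{theorem}

Two layers around a peak or a valley can have a product of rank less than $\min(n_0,n_L)$, which one layer cannot represent.
So, for all widths and in both settings, \textbf{a network is equivalent to a one-layer network for all losses and initializations if and only if $D=1$}.
In particular, for strictly increasing widths and the Euclidean metric, doubling is the only choice of step sizes that makes the network shallow.

\section*{Conclusion}
A semi-orthogonal linear network trains exactly like a network of depth~\eqref{eq:depth}.
Square layers and terraces of zero rate can be absorbed by their neighbours, and when all widths are at least two, each remaining layer is needed.
We have not proved the lower bound beyond the one-layer case for networks with a width equal to one, nor for the flow.
Our discrete-time results concern the exponential retraction only.

\end{document}
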